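# NETWORK LOWER BOUNDS UNDER AVERAGED HUB HETEROGENEITY AND GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many communication rounds do $n$ hubs need to find a stationary point of a nonconvex average when their gradients agree up to a small relative error $\nu$? If the error bound holds at every hub, one hub can work alone. We show that this fails when the bound holds only in mean square and $\nu^2n$ exceeds a constant. For $(H_0,H_1)$-smooth objectives, in high dimension and at high accuracy, we prove a lower bound on every connected graph. It covers randomized first-order methods with unrestricted messages and any fixed number of local queries. The cost per gradient step is the smallest radius of a ball with about $\nu^2n$ hubs, up to a factor $\log n$ and a constant rescaling of $\nu$. On several families we determine it up to constants. It is $\nu^2n$ on rings. It is $\sqrt{\log n/\log(1/\nu)}$ on hypercubes when $H_1=0$ and $\nu\ge n^{-1/5}$. On large subdivided expanders it is the inverse square root of the spectral gap, however small $\nu$ is. For $\nu\le1/5$, a clipped gossip method attains this last rate on every network.

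## 1 INTRODUCTION

In a hierarchical learning system, the expensive messages are those between hubs. We consider

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where hub $i$ is a vertex of a connected graph $G$ and has access only to $f_i$. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$.

Anonymous (2027) studies (1) under $(H_0,H_1)$-smoothness. With initial gap $F_0$ and interpolation defect $\delta$, the relevant modulus and number of gradient steps are

$$M:=H_0+H_1(F_0+\delta),\qquad N:=MF_0/\varepsilon^2 .\tag{2}$$

Theorems 7 and 8 of that paper use $O(N\log n/\sqrt{1-\lambda})$ rounds after initialization, where $1-\lambda$ is the spectral gap. The hierarchical Theorem 8 assumes the pointwise condition

$$\|\nabla f_i(x)-\nabla f(x)\|\le\nu_h\|\nabla f(x)\|\qquad\text{for all }i,x,\tag{3}$$

with $\nu_h\le\frac1{48}$. The averaged version of (3) and network lower bounds are both left open there.

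The two questions are linked. Under (3) with $\nu_h<1$, a single hub solves the problem, and one broadcast shares its answer. Under the averaged condition, almost every hub still has an almost correct gradient at every point, so one might expect local work to replace most communication. However, the few incorrect hubs can change from point to point. We construct objectives on which each hub becomes incorrect exactly when it runs ahead of what the network has told it.

**Contributions.**

1. *A lower bound on every graph.* If $\nu^2n\ge C$ and $N\ge C\log(1/\nu)$, every randomized first-order method needs $\Omega(\kappa_G(c\nu^2n)\,N)$ rounds in high dimension (Theorem 1). Here $\kappa_G$ is a graph parameter that we call the localization length. All three terms of $M$ are necessary.
2. *Upper bounds.* A ball with more than $4\nu^2n$ hubs can work on its own (Theorem 2). For $\nu\le\frac15$, clipped gossip reaches a stationary mean iterate in $O(N/\sqrt{1-\lambda})$ rounds (Theorem 3). This covers the averaged hub condition and removes the factor $\log n$.
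3. *Tight rates.* On every graph the bounds agree up to $\log n$ and a rescaling of $\nu$. In the ranges of Table 1, they agree up to constants on tori and subdivided expanders, and for $H_1=0$ on hypercubes and complete graphs.

The appendices contain all proofs.

## 2 RELATED WORK

**Lower bounds.** Carmon et al. (2020) prove the $\varepsilon^{-2}$ oracle bound with a chain whose coordinates must be found in order. We borrow their product-form links, random rotation and radial penalty. Network bounds divide a chain between distant groups of nodes (Arjevani & Shamir, 2015; Scaman et al., 2017; Lu & De Sa, 2021; Yuan et al., 2022). Each link is then withheld from a constant fraction of the nodes, so these constructions do not address small $\nu$. The closest bound under gradient similarity is that of Patel et al. (2022). It concerns zero-respecting methods with a server and additive dissimilarity $\zeta$, and its communication term shrinks with $\zeta^2$. Yarmoshik & Klimenko (2026) use the diameter of expanders to show that nonuniform conditioning costs a logarithmic factor in the convex case.

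**Smoothness and dissimilarity.** The function-gap class is due to Alimisis et al. (2026) and Liu et al. (2025). Lobanov (2026) gives centralized convex upper and lower bounds. Our averaged condition is the dissimilarity condition of Li et al. (2020) and Karimireddy et al. (2020), with $B^2=1+\nu^2$ and no additive term. Koloskova et al. (2020) analyze decentralized SGD with local steps under an averaged condition and ordinary smoothness. From Anonymous (2027) we take the averaging of moduli and the use of clipping to keep steps local.

**Tools from elsewhere.** Our random delays come from the exponential clocks used in graph partitioning (Miller et al., 2013; Buchbinder et al., 2013). The constraint defining $\kappa_G$ is that of pure differential privacy, and most of our examples are exponential mechanisms (McSherry & Talwar, 2007). The hypercube upper bound uses a polynomial of Buhrman et al. (1999).

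## 3 PROBLEM SETUP AND STRUCTURAL RESULTS

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Balls in $G$ refer to graph distance. We write $\mathrm{clip}_\varepsilon(g)=\varepsilon g/\max\{\varepsilon,\|g\|\}$. For a symmetric doubly stochastic matrix $W$ supported on $G$, let $\lambda=\|W-\mathbf 1\mathbf 1^\top/n\|$. We fix $H_0,F_0,\varepsilon>0$ and $H_1,\delta\ge0$ with $N\ge1$, and read $1/\sqrt{H_1}$ as $\infty$ when $H_1=0$.

### 3.1 Assumptions

**Assumption 1** ($(H_0,H_1)$-smoothness)**.** Each $f_i$ is differentiable with finite infimum $f_i^{\inf}$. With $L_i(x):=H_0+H_1(f_i(x)-f_i^{\inf})$,

$$\|\nabla f_i(y)-\nabla f_i(x)\|\le L_i(x)\|y-x\|\qquad\text{whenever }\|y-x\|\le1/\sqrt{H_1}.$$

Moreover $f(0)-f^\star\le F_0$ and $f^\star-\frac1n\sum_if_i^{\inf}\le\delta$, where $f^\star=\inf f$.

**Assumption 2** (averaged hub heterogeneity)**.** For all $x$,

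$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\nu^2\|\nabla f(x)\|^2 .$$

### 3.2 Methods

A method with $K$ rounds has stages $0,\dots,K$. In each stage, hub $i$ makes up to $Q$ adaptive queries for the value and gradient of $f_i$ at arbitrary points. Between stages, neighbors exchange arbitrary messages. The hubs know $G$ and all parameters, and they share randomness. At the end each hub outputs a point.

The method succeeds if a hub designated in advance outputs an $\varepsilon$-stationary point of $f$. Informing all hubs takes at most $\operatorname{diam}G$ further rounds.

Let $\mathsf K(G,\nu)$ be the least $K$ with the following property. For some finite $Q$, in every dimension, some method with $K$ rounds succeeds with probability at least $\frac12$ on every instance satisfying Assumptions 1 and 2.

### 3.3 Two graph parameters

For $0\le q<n$, the *quorum radius* $r_G(q)$ is the least radius of a ball containing more than $q$ hubs.

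A *profile* assigns to each hub $i$ a positive probability vector $(p_{i\ell})_\ell$ on a finite set of labels. It has *length* $\kappa$ and *overlap* $q$ if

$$p_{i\ell}\le e^{1/\kappa}p_{j\ell}\quad\text{for all neighbors }i,j\text{ and all }\ell,\qquad\quad\|\sqrt p\,\|^2\le q.\tag{4}$$

Here $\sqrt p$ is the matrix with entries $\sqrt{p_{i\ell}}$, and the norm is the spectral norm. The *localization length* $\kappa_G(q)$ is the supremum of the lengths of profiles with overlap $q$. It is nondecreasing in $q$. Informally, a label drawn from $p_i$ barely distinguishes $i$ from its neighbors, yet narrows $i$ down to about $q$ hubs.

**Proposition 1** (bounds on the localization length)**.**

*(i) For $1\le q<n/2$, $\ \kappa_G(2q)\ge r_G(q)/(8\log n)$.*

*(ii) If $G$ has maximum degree $\Delta$, then $\kappa_G(4)\ge1/(4\log(2\Delta))$.*

*(iii) For $4\le q<n$, $\ \kappa_G(q)\ge1/(2\log\lceil8n/q\rceil)$.*

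*(iv) Let every hub be within distance $r$ of a set $\mathcal N$, and let $A\ge1$. Suppose that for each integer $j\ge1$, every ball of radius $jr$ contains at most $A^j$ points of $\mathcal N$ and at most $qA^j$ hubs. Then $\kappa_G(16A^4q)\ge r/(4\log(2A))$.*

*(v) On the hypercube, $\kappa_G(q)\ge c\sqrt{\log n/\log(n/q)}$ for $\sqrt n\le q<n$.*

## 4 LOWER BOUND: A CHAIN WITH RANDOM DELAYS

**Theorem 1** (every graph)**.** *Let $G$ be connected, $0<\nu\le\frac12$, $\nu^2n\ge C$ and $N\ge C\log(1/\nu)$. Then*

$$\mathsf K(G,\nu)\ \ge\ c\,\kappa_G(c\nu^2n)\,\frac{\big(H_0+H_1(F_0+\delta)\big)F_0}{\varepsilon^2}.$$

*More precisely, there is $d_1$, depending on $G$ and the problem parameters, such that the following holds in every dimension $d\ge d_1\log(2Q)$. Every method with fewer rounds than this bound has an instance on which, with probability at least $\frac34$, no hub outputs an $\varepsilon$-stationary point.*

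The number of local queries may therefore be exponential in the dimension. The theorem also applies to the two-level hierarchy with free client communication: give every client the objective of its hub.

The proof replaces each coordinate of a chain by a layer of coordinates, indexed by the outcomes $\omega$ of a probability space. Hub $i$ can find coordinate $\omega$ of layer $t$ only at time $\kappa(t+a_i(\omega))$, up to a common shift. The delays $a_i(\omega)$ of neighbors differ by at most $1/\kappa$, so messages cannot outrun this schedule.

To enforce the schedule locally, the oracle of hub $i$ reveals a coordinate only if the query is already active on a test set of coordinates with larger delay. A query assembled from what hub $i$ knows fails the test for every coordinate it should not yet see. Yet the test sets of different hubs are weakly correlated, so any fixed point fails few relevant tests across the network. This gives Assumption 2.

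## 5 UPPER BOUNDS: QUORUMS AND CLIPPED GOSSIP

The first method runs normalized gradient descent on the average objective of one ball.

**Theorem 2** (quorum)**.** *Let Assumption 1 hold.*

*(a) Under (3) with $\nu_h<1$, or under Assumption 2 with $\nu^2(n-1)<1$, every hub finds an $\varepsilon$-stationary point without communication.*

*(b) For $\nu<\frac12$, $\ \mathsf K(G,\nu)\le C\,r_G(4\nu^2n)\,N$.*

The second method uses the whole network. An *$(r,\theta)$-filter* is a symmetric matrix $P$ with $P\mathbf 1=\mathbf 1$, $\|P-\mathbf 1\mathbf 1^\top/n\|\le\theta$, and $P_{ij}=0$ when $\operatorname{dist}(i,j)>r$. Applying it takes $r$ rounds. Chebyshev acceleration gives an $(r,\frac1{16})$-filter with $r=O(1/\sqrt{1-\lambda})$ (Scaman et al., 2017; Anonymous, 2027, Lemma 6).

**Algorithm 1** Clipped gossip

> **input:** filter $P$, period $s$, step $\gamma$; all hubs start at $x_i=0$
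>
> **for** $k=1,2,\dots$ **do**
>
> &emsp;every hub sets $x_i\leftarrow x_i-\frac\gamma M\,\mathrm{clip}_\varepsilon(\nabla f_i(x_i))$
>
> &emsp;if $s$ divides $k$, every hub sets $x_i\leftarrow\sum_jP_{ij}x_j$

**Theorem 3** (clipped gossip)**.** *Let Assumptions 1 and 2 hold, and let $P$ be an $(r,\theta)$-filter with $0<\theta\le\frac1{16}$. Some mean iterate of Algorithm 1 is $\varepsilon$-stationary*

*(a) within $CrN$ rounds, if $\nu\le\frac15$, $s=1$ and $\gamma=2^{-12}$;*

*(b) within $CrN/\log(1/\theta)$ rounds, if $H_1=0$, $\nu\le\theta$, $s=\lfloor\log_2\frac1{8\theta}\rfloor$ and $\gamma=\frac12$.*

*A designated hub can identify such an iterate in $3\operatorname{diam}G$ further rounds.*

The guarantee on the mean iterates persists when each hub averages individually clipped client gradients (Remark 1). Part (a) then allows client dissimilarity $\frac16$ together with *averaged* hub heterogeneity $\frac1{10}$.

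## 6 RESULTING RATES

**Corollary 1** (every graph)**.** *Let $\nu\le\frac15$, $\nu^2n\ge C$ and $N\ge C\log(1/\nu)$. Then*

$$c\,\frac{r_G(c\nu^2n)}{\log n}\,N\ \le\ \mathsf K(G,\nu)\ \le\ C\,r_G(4\nu^2n)\,N .$$

*If $G$ has maximum degree $\Delta$, then also $\mathsf K(G,\nu)\ge cN/\log(2\Delta)$.*

On bounded-degree graphs, the cost thus jumps from zero to $\Omega(N)$ while $\nu$ changes by a constant factor around $1/\sqrt n$.

A *subdivided expander of length $r$* is obtained by replacing each edge of a 3-regular expander by a path with $r$ edges. The expander has Laplacian gap at least a fixed constant. On the subdivided graph we use $W=I-L_G/6$, where $L_G$ is the Laplacian.

**Corollary 2** (tight rates)**.** *Let $\nu\le\frac1{16}$, $\nu^2n\ge C$ and $N\ge C\operatorname{diam}(G)\log(1/\nu)$. Then the rates in Table 1 hold. For tori, the constants depend on $D$.*

Table 1: Optimal number of rounds per gradient step. The lower bounds hold for all $H_1\ge0$.

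| Network | Further conditions | $\mathsf K(G,\nu)/N$ |
|---|---|---|
| $D$-dimensional torus with equal sides (ring: $D=1$) | none | $\Theta\big((\nu^2n)^{1/D}\big)$ |
| Subdivided expander of length $r$ | $\nu^2n\ge Cr$ | $\Theta(r)=\Theta\big(1/\sqrt{1-\lambda}\big)$ |
| Hypercube | $H_1=0$, $\nu\ge n^{-1/5}$ | $\Theta\big(\sqrt{\log n/\log(1/\nu)}\big)$ |
| Complete graph | $H_1=0$ | $\Theta\big(1/\log(1/\nu)\big)$ |

The second row shows how far the rate $N\log n/\sqrt{1-\lambda}$ can be improved under the averaged condition. The factor $\log n$ can be removed. Nothing else can be gained in terms of $N$, $\lambda$ and $\nu$, for any $\nu>0$. The table also shows that both sides of Corollary 1 are attained: the right side on tori, and the left side on expanders with fixed $\nu$.

**Limitations.** We do not prove that $\kappa_G$ gives the exact rate on every graph. The lower bound needs a very large dimension and nonconvex objectives. The constant in the transition at $\nu\asymp1/\sqrt n$ is not determined. The upper bounds use exact gradients, and Theorem 3(b) is proved only for $H_1=0$.

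## A PROOF OF PROPOSITION 1

We use two elementary facts. First, the squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Second, a profile $p_{i\ell}\propto e^{-b\operatorname{dist}(i,\ell)}$ whose labels are hubs has length $1/(2b)$. Indeed, the numerator and the normalizer each change by a factor of at most $e^b$ along an edge.

*(i)* Let $r=r_G(q)\ge1$ and $b=4\log n/r$, and use all hubs as labels. The normalizers are at least 1, so

$$\sum_\ell\sqrt{p_{i\ell}p_{j\ell}}\le\min\{1,\ ne^{-b\operatorname{dist}(i,j)/2}\}.$$

At most $q$ hubs $j$ have $\operatorname{dist}(i,j)<r$, and each other hub contributes at most $1/n$. The row sums of $\sqrt p\sqrt p^{\,\top}$ are therefore at most $q+1\le2q$.

*(ii)* Use all hubs as labels and $b=2\log(2\Delta)$. The row and column sums of $\sqrt p$ are at most $\sum_{j\ge0}\Delta^j(2\Delta)^{-j}=2$.

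*(iii)* Split the hubs into $m=\lceil8n/q\rceil$ groups of size at most $n/m+1$, and use the groups as labels. Give weight 1 to a hub's own group and $m^{-2}$ to each other group, and normalize. The length is $1/(2\log m)$. The row sums of $\sqrt p$ are at most 2, and the column sums are at most $2n/m+1$. Their product is at most $q/2+2\le q$.

*(iv)* Use the labels $\mathcal N$ and $b=2\log(2A)/r$. The normalizers are at least $(2A)^{-2}$, so $\sqrt{p_{i\ell}}\le(2A)^{1-\operatorname{dist}(i,\ell)/r}$. The row sums are at most $\sum_{j\ge1}A^j(2A)^{2-j}=4A^2$. In the same way, the column sums are at most $4A^2q$.

*(v)* Let $n=2^D$ and $p_{i\ell}=e^{-b\operatorname{dist}(i,\ell)}/(1+e^{-b})^D$. This profile has length $1/b$. The matrix $\sqrt p$ is a tensor power of a $2\times2$ matrix, which gives

$$\|\sqrt p\,\|^2=ne^{-D\varphi(b)},\qquad\varphi(b)=\log\frac2{1+\operatorname{sech}(b/2)}.$$

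We have $\varphi(0)=0$, $\varphi(4)>\frac12\log2$, and $\varphi(b)\ge cb^2$ on $[0,4]$. Hence $D\varphi(b)=\log(n/q)$ has a solution with $b\le C\sqrt{\log(n/q)/D}$. □

Finally, $\kappa_G(q)$ is finite for $q<n$, because every entry of $\sqrt p\sqrt p^{\,\top}$ is at least $e^{-\operatorname{diam}(G)/(2\kappa)}$.

## B PROOFS FOR THE LOWER BOUND

Fix a profile of length $\kappa$ and overlap $q$, where $\kappa$ is a power of two with an integer exponent of either sign. Fix an integer $J\ge2$ and put $T=2J$.

### B.1 Random delays

The first lemma turns the profile into delays. They vary slowly along edges, have exponential tails, and are weakly dependent across the network.

**Lemma 1** (delays)**.** *There are random variables $a_1,\dots,a_n\in[0,J]$ on a finite probability space $\Omega$, all of whose outcomes have positive probability, with the following properties. Write $B_{i,s}:=\{\lfloor a_i\rfloor=s\}$.*

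*(i) $|a_i-a_j|\le1/\kappa$ for neighbors $i,j$.*

*(ii) $\mathbb P(a_i\ge J-1)\le e^{1-J}$, and $0<\mathbb P(B_{i,s})\le18\,\mathbb P(B_{i,s+2})$ for $0\le s\le J-2$.*

*(iii) If each $A_i$ is a union of some of $B_{i,1},\dots,B_{i,J}$, then $Z=\sum_i\mathbf 1_{A_i}$ satisfies $\operatorname{Var}Z\le2q\,\mathbb EZ$.*

*Proof.* Let $E_\ell$ be independent standard exponential variables and $Y_i=\min_\ell E_\ell/p_{i\ell}$. Each $Y_i$ is standard exponential. Obtain $a_i$ by truncating $\log(1/Y_i)$ to $[0,J]$ and rounding down to a multiple of $\min\{1,1/\kappa\}$. Let $\Omega$ be the set of values that $(a_i)_i$ takes with positive probability.

*(i)* By (4), $|\log Y_i-\log Y_j|\le1/\kappa$. Truncation preserves this bound. So does rounding, because $1/\kappa$ is a multiple of the rounding unit.

*(ii)* Integers are also multiples of the rounding unit. Hence for integers $1\le s\le J$ we have $a_i\ge s$ exactly when $Y_i\le e^{-s}$. This gives $\mathbb P(a_i\ge s)\le e^{-s}$, which also holds for $s=0$. For $1\le s\le J$,

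$$\mathbb P(B_{i,s})\ge\mathbb P(e^{-s-1}<Y_i\le e^{-s})\ge(1-e^{-1})e^{-1/e}e^{-s}\ge0.43\,e^{-s}.$$

The claim follows from $e^2/0.43<18$.

*(iii)* We have $A_i=\{Y_i\in S_i\}$ for a set $S_i\subset(0,1)$. Let $Z^{(\ell)}$ be the value of $Z$ when $E_\ell$ is replaced by an independent copy $E'_\ell$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and symmetry give

$$\operatorname{Var}Z\le\frac12\sum_\ell\mathbb E(Z^{(\ell)}-Z)^2=\sum_\ell\mathbb E\big[(Z^{(\ell)}-Z)^2\,\mathbf 1\{E'_\ell<E_\ell\}\big].$$

Replacing $E_\ell$ by $\min\{E_\ell,t\}$ replaces $Y_i$ by $\min\{Y_i,t/p_{i\ell}\}$. Let $D_{i\ell}(t)$ be the resulting change of $\mathbf 1_{A_i}$. The density of $E'_\ell$ is at most 1, so

$$\operatorname{Var}Z\le\sum_\ell\int_0^\infty\mathbb E\Big(\sum_iD_{i\ell}(t)\Big)^2dt.$$

Moreover $D_{i\ell}(t)^2\le\mathbf 1\{t/p_{i\ell}<Y_i\}\big(\mathbf 1_{S_i}(t/p_{i\ell})+\mathbf 1_{A_i}\big)$. Therefore

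$$\int_0^\infty\mathbb ED_{i\ell}(t)^2\,dt\le p_{i\ell}\Big(\int_{S_i}e^{-u}du+\mathbb E[Y_i\mathbf 1_{A_i}]\Big)\le2p_{i\ell}\,\mathbb P(A_i).$$

Minkowski's inequality and (4) yield

$$\operatorname{Var}Z\le2\sum_\ell\Big(\sum_i\sqrt{p_{i\ell}\,\mathbb P(A_i)}\Big)^2\le2q\sum_i\mathbb P(A_i).\qquad\square$$

### B.2 The chain

**Notation.** Let $X$ be the Euclidean space of tuples $x=(x_1,\dots,x_T)$ of functions $x_t:\Omega\to\mathbb R$, with inner product $\sum_t\mathbb E[x_tx'_t]$. Gradients on $X$ refer to this inner product. Put $\|x\|_1=\sum_t\mathbb E|x_t|$, and let $P_{\min}$ be the smallest probability of an outcome.

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,\frac12]$ and $\sigma=1$ on $[1,\infty)$. Define

$$\psi(u)=1+\int_{-2}^u\big(1-\sigma(|s|/2)\big)ds,\qquad\pi(u)=\int_0^{-u}\sigma(s)\,ds.$$

Then $1\le\psi\le5$, $\psi'\ge0$, and $\psi'=1$ on $[-1,1]$. Also $\pi\ge0$, and $\pi=0$ on $[-\frac12,\infty)$. With the convention $x_0\equiv1$, set

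$$\mu_t=\mathbb E\sigma(x_t),\qquad v_t=\sigma(x_{t-1})+\sigma(x_t),\qquad\Psi_t=\sigma(2\,\mathbb Ev_t).$$

The test of hub $i$ for the coordinate $(t,\omega)$ is

$$w_{i,t}(\omega)=\begin{cases}\mathbb E[v_t\mid B_{i,s+2}]&\text{if }\omega\in B_{i,s}\text{ with }s\le J-2,\\ \mu_T&\text{if }a_i(\omega)\ge J-1.\end{cases}$$

The reference function and the hub functions are

$$h(x)=\sum_{t=1}^T\mathbb E\big[\pi(x_t)-\Psi_t\,\psi(x_t)\big],\qquad h_i(x)=\sum_{t=1}^T\mathbb E\big[\pi(x_t)-\Psi_t\,\sigma(16w_{i,t})\,\psi(x_t)\big].$$

Call $(t,\omega)$ *visible* to hub $i$ at stage $k$ if $t+a_i(\omega)\le J+1+k/\kappa$, and *hidden* otherwise. Let $X_{i,k}$ be the span of the visible coordinates, and $\Pi_{i,k}$ the orthogonal projection onto it. Lemma 1(i) gives

$$X_{j,k-1}\subseteq X_{i,k}\qquad\text{if }j=i\text{ or }j\text{ is a neighbor of }i.\tag{5}$$

So messages carry nothing hidden. The next lemma shows that local queries reveal nothing hidden either.

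**Lemma 2** (hiding)**.** *Let $0\le k<\kappa(J-1)$. Suppose that $|x_t(\omega)|<\frac12$ for all $(t,\omega)$ hidden from hub $i$ at stage $k$. Then $\mu_T=0$ and $h_i(x)=h_i(\Pi_{i,k}x)$.*

*Proof.* Layer $T$ is entirely hidden, so $\mu_T=0$. Setting the hidden coordinates to zero changes neither $\sigma(x_t)$ nor $\pi(x_t)$. Hence it changes neither $\Psi_t$ nor $w_{i,t}$. It remains to show that $w_{i,t}(\omega)=0$ for every hidden $(t,\omega)$.

If $a_i(\omega)\ge J-1$, then $w_{i,t}(\omega)=\mu_T=0$. Otherwise let $\omega\in B_{i,s}$ with $s\le J-2$. Layer 1 is visible, so $t\ge2$. Every $\omega'\in B_{i,s+2}$ has $a_i(\omega')>a_i(\omega)+1$. Thus $(t-1,\omega')$ and $(t,\omega')$ are both hidden, and $v_t(\omega')=0$. □

Each test set has probability comparable to that of the set it controls. This keeps the curvature bounded by an absolute constant. A dot denotes the derivative along a unit direction $\xi\in X$.

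**Lemma 3** (regularity)**.** *We have $h_i\ge-5T$, $h_i(0)\le0$, $\|\nabla h_i\|\le C\sqrt T$ and $\sum_t\mathbb E\dot w_{i,t}^2\le C$. Moreover $\|\nabla^2h_i\|\le C_0$ for an absolute constant $C_0$.*

*Proof.* The first two claims are immediate. The tuple $w_i=(w_{i,t})_t$ is an affine function of $(\sigma(x_t))_t$. Let $\Lambda$ be its linear part. For $p\in\{1,2\}$ and $z\in X$ with $z_0=0$, Jensen's inequality and Lemma 1(ii) give

$$\sum_t\mathbb E|(\Lambda z)_t|^p\le18\sum_t\mathbb E|z_{t-1}+z_t|^p+Te^{1-J}\,\mathbb E|z_T|^p\le74\sum_t\mathbb E|z_t|^p.$$

The first two derivatives of $\sigma(x_t)$ are $\sigma'(x_t)\xi_t$ and $\sigma''(x_t)\xi_t^2$. Hence $\|\dot w_i\|\le C$ and $\|\ddot w_i\|_1\le C$. The same bounds hold for the tuple $(\mathbb Ev_t)_t$.

By the chain rule, each of the three tuples $\Psi_t$, $\sigma(16w_{i,t})$ and $\psi(x_t)$ is bounded pointwise by 5. Each has first derivative at most $C$ in $\|\cdot\|$ and second derivative at most $C$ in $\|\cdot\|_1$. The functions $\pi'$ and $\pi''$ are bounded. The product rule and Cauchy–Schwarz give $|\dot h_i|\le C\sqrt T$ and $|\ddot h_i|\le C_0$. □

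We measure the gradient of $h$ on the coordinates below 1. Define

$$\Gamma(x):=\|\mathbf 1_{\{x<1\}}\nabla h(x)\|,\qquad\rho_t:=\mathbb P(x_t<1).$$

The next lemma bounds $\Gamma$ from below and shows that a weak radial penalty cannot cancel it.

**Lemma 4** (large gradient)**.**

*(i) $\Gamma^2\ge\sum_t\big(\Psi_t^2\rho_t+\|\nabla\Psi_t\|^2\big)$.*

*(ii) If $\mu_T<\frac12$, then $\Gamma^2\ge\frac12$.*

*(iii) If $0\le b\le\beta_0:=\frac12\sqrt{P_{\min}/T}$, then $\|\nabla h(x)+bx\|\ge\Gamma(x)/2$.*

*Proof. (i)* We have $-\nabla h=u+\sum_t\mathbb E[\psi(x_t)]\,\nabla\Psi_t$, where $u_t=\sigma(-x_t)+\Psi_t\psi'(x_t)$. All these vectors have nonnegative entries. On $\{x_t<1\}$ we have $u_t\ge\Psi_t$. Each $\nabla\Psi_t$ vanishes outside $\{x<1\}$, and $\psi\ge1$. Expand the square and drop the cross terms.

*(ii)* Take the first $t\ge1$ with $\mu_t<\frac12$. Then $\mu_{t-1}\ge\frac12$, so $\Psi_t=1$. Also $\rho_t\ge1-\mu_t>\frac12$. Apply (i).

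*(iii)* If no coordinate is below 1, then $\Gamma=0$. Otherwise take the first layer $t$ containing such a coordinate. Then $\mu_{t-1}=1$, and (i) gives $\Gamma\ge\sqrt{P_{\min}}\ge2b\sqrt T$. On $\{x<1\}$ we have $0\le-\nabla h\le|\nabla h+bx|+b$ entrywise. Hence $\Gamma\le\|\nabla h+bx\|+b\sqrt T$, and the claim follows. □

The last lemma is the central estimate. It holds at every point of $X$, although the hubs that fail their tests depend on the point.

**Lemma 5** (dissimilarity)**.** *For all $x\in X$,*

$$\frac1n\sum_i\|\nabla h_i(x)-\nabla h(x)\|^2\le C\Big(\frac qn+Te^{-J}\Big)\Gamma(x)^2.$$

*Proof. Step 1: only failed tests matter.* Let $\mathcal F_{i,t}=\{w_{i,t}<\frac1{16}\}$. Outside this event, $1-\sigma(16w_{i,t})$ and its derivative vanish. Hence

$$|\dot h_i-\dot h|\le C\sum_t\mathbb E\Big[\mathbf 1_{\mathcal F_{i,t}}\big(|\dot\Psi_t|+\Psi_t|\dot w_{i,t}|+\Psi_t|\xi_t|\big)\Big].$$

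The function $\Psi_t$ depends only on layers $t-1$ and $t$. With $\xi_0=0$, this gives $\dot\Psi_t^2\le\|\nabla\Psi_t\|^2(\mathbb E\xi_{t-1}^2+\mathbb E\xi_t^2)$. Cauchy–Schwarz and Lemma 3 yield

$$\|\nabla h_i-\nabla h\|^2\le C\sum_t\big(\Psi_t^2+\|\nabla\Psi_t\|^2\big)\,\mathbb P(\mathcal F_{i,t}).\tag{6}$$

Only layers with $\mathbb Ev_t>\frac14$ contribute.

*Step 2: few tests fail.* Fix such a layer. Let $A_i$ be the union of the sets $B_{i,s}$ with $2\le s\le J$ and $\mathbb E[v_t\mid B_{i,s}]<\frac1{16}$. Put $Z=\sum_i\mathbf 1_{A_i}$ and $\tilde v=\min\{v_t,1\}$. Then

$$\mathbb E\tilde v\ge\tfrac12\mathbb Ev_t\ge\tfrac18,\qquad\mathbb E[\tilde vZ]\le\tfrac1{16}\mathbb EZ,\qquad\operatorname{Var}\tilde v\le\mathbb E(1-\tilde v)^2\le\rho_t.$$

By Lemma 1(iii),

$$\tfrac1{16}\mathbb EZ\le-\operatorname{Cov}(\tilde v,Z)\le\sqrt{2q\rho_t\,\mathbb EZ},$$

so $\mathbb EZ\le512\,q\rho_t$. Lemma 1(ii) now gives

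$$\sum_i\mathbb P(\mathcal F_{i,t})\le18\cdot512\,q\rho_t+ne^{1-J}\,\mathbf 1\{\mu_T<\tfrac1{16}\}.\tag{7}$$

*Step 3: conclusion.* Sum (6) over $i$ and insert (7). The first term of (7) contributes at most $Cq\Gamma^2$, by Lemma 4(i) and $\rho_t\le1$. The second contributes at most $CnTe^{-J}\Gamma^2$, by Lemma 4(ii) and $\Psi_t^2+\|\nabla\Psi_t\|^2\le C$. □

### B.3 Proof of Theorem 1

*Idea.* We rotate the chain at random and surround it with a weak radial penalty. Distant wells set the infima of $f$ and of each $f_i$, so that Assumption 1 permits curvature of order $M$ along the chain. A coupling shows that no hub finds a hidden coordinate or a well.

*Step 0: parameters.* Replacing $f_i$ by $af_i(b\,\cdot)$ maps $(H_0,H_1,F_0,\delta,\varepsilon)$ to $(ab^2H_0,b^2H_1,aF_0,a\delta,ab\varepsilon)$. It preserves $\nu$ and $N$. We may therefore assume $\varepsilon=\frac14$ and $M=4C_0$, so that $F_0=N/(64C_0)$. Put $J=\lfloor F_0/20\rfloor$, so that $5T\le F_0/2$.

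Take $q=c\nu^2n$, and a profile of overlap $q$ whose length is a power of two $\kappa\ge\kappa_G(q)/4$. For small $c$ and $N\ge C\log(1/\nu)$, Lemma 5 gives

$$\frac1n\sum_i\|\nabla h_i-\nabla h\|^2\le(\nu/4)^2\,\Gamma^2.\tag{8}$$

Since $J-1\ge cN$, it suffices to defeat methods with $K<\kappa(J-1)$ rounds.

*Step 1: the instance.* Let $U:X\oplus\mathbb R^{n+1}\to\mathbb R^d$ be a linear isometry, and let $d_0$ be the dimension of its domain. Write $x(y)$ for the $X$-component of $U^*y$. Let $z_0,\dots,z_n$ be the images of the standard basis of $\mathbb R^{n+1}$. Define

$$f_i(y)=\Big(1-\sigma\Big(\frac{\|y\|}{4R}\Big)\Big)h_i(x(y))+\frac\beta2(\|y\|-R)_+^2-\beta R^2\big(\alpha_0V_0(y)+\alpha_1V_i(y)\big),\tag{9}$$

where $V_j(y)=1-\sigma(\|y/R-8z_j\|)$ and $\alpha_0,\alpha_1\in[0,26]$. The function $V_j$ is supported in *well $j$*, the closed ball of radius $R$ around $8Rz_j$. The wells are disjoint and lie in $\{7R\le\|y\|\le9R\}$.

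The last two terms of (9) together have a $C\beta$-Lipschitz gradient. Fix $\beta\in(0,\beta_0]$ so that this constant is at most $\min\{H_0,C_0/2\}$. We then take $R$ sufficiently large, independently of $U$ and $d$.

The first term of (9) is supported in $\{\|y\|\le4R\}$, where $|h_i(x(y))|\le5T+CR\sqrt T$. Its gradient is at most $C(\sqrt T+T/R)$, and its Hessian is at most $C_0+C(\sqrt T/R+T/R^2)$. For large $R$, the gradient of $f_i$ is therefore $(M/2)$-Lipschitz.

*Step 2: infima.* Consider the minimum over well $j$ of $\frac12(\|y\|/R-1)^2-\alpha V_j(y)$. It does not depend on $j$ and is continuous in $\alpha$. It equals 18 at $\alpha=0$ and is below $-1$ at $\alpha=26$. Once $\beta R^2\ge F_0+\delta$, we can thus choose $\alpha_0$ and $\alpha_1$ so that $f_i$ has minimum $-F_0$ on well 0 and minimum $-F_0-\delta$ on well $i$.

Outside these two wells, $f_i\ge-5T\ge-F_0/2$. On the wells $1,\dots,n$ we have $f\ge\beta R^2(18-26/n)>0$. Hence $f^\star=-F_0$ and $f_i^{\inf}=-F_0-\delta$. Since $f(0)\le0$, the gap and the defect are as required.

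*Step 3: smoothness.* If $H_1=0$, then $H_0=M$ and Step 1 suffices. Otherwise take $R\ge1/\sqrt{H_1}$. At a point with $\|y\|\le6R$,

$$L_i(y)\ge H_0+H_1(F_0/2+\delta)\ge M/2,$$

and Step 1 applies again. At a point with $\|y\|>6R$, the first term of (9) vanishes on the ball of radius $1/\sqrt{H_1}$ around $y$. The remaining terms have an $H_0$-Lipschitz gradient. This proves Assumption 1.

*Step 4: heterogeneity.* On well 0 all hub gradients coincide. At every other point we find a vector $g$ with

$$\frac1n\sum_i\|\nabla f_i(y)-g\|^2\le(\nu/2)^2\|g\|^2.\tag{10}$$

This implies $\|\nabla f(y)\|\ge\frac34\|g\|$. Assumption 2 follows, because the mean minimizes the sum of squared distances.

Let $\|y\|\le2R$. Then $\nabla f_i(y)=U\nabla h_i(x(y))+by$, where $b\in[0,\beta]$ does not depend on $i$. Take $g=U\nabla h(x(y))+by$. The $X$-component of $U^*g$ is $\nabla h(x(y))+bx(y)$. Lemma 4(iii) gives $\|g\|\ge\Gamma(x(y))/2$, and (8) gives (10).

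Let $\|y\|>2R$, with $y$ outside well 0. Take $g$ to be the gradient of the radial penalty, so that $\|g\|\ge\beta R$. The last term of (9) affects at most one hub, whose gradient it changes by at most $C\beta R$. The root mean square deviation from $g$ is thus at most

$$C(\sqrt T+T/R)+C\beta R/\sqrt n.$$

This is at most $\nu\beta R/2$ when $\nu^2n\ge C$ and $R$ is large, which proves (10).

We also take $\beta R\ge1$. Since $\frac34\cdot\frac1{2\sqrt2}>\frac14$, Lemma 4(ii) shows that

$$\|\nabla f(y)\|>\tfrac14\quad\text{if }y\text{ lies in no well, and either }\|y\|>2R\text{ or }\mu_T(x(y))=0.\tag{11}$$

*Step 5: blind points.* Let $\tau=\min\{\frac12,\sqrt{P_{\min}}/(12R)\}$. Call $y$ *blind* for $(i,k)$ if the component of $U^*y$ orthogonal to $X_{i,k}$ has norm at most $\tau\|y\|$.

A blind point lies in no well, since points of well $j$ satisfy $\langle y,z_j\rangle\ge\frac79\|y\|$. If moreover $\|y\|<5R$, every hidden coordinate of $x(y)$ is below $\frac5{12}$ in absolute value. Let $k\le K$. By Lemma 2, in a neighborhood of a blind point $f_i$ coincides with

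$$f_{i,k}(y)=\Big(1-\sigma\Big(\frac{\|y\|}{4R}\Big)\Big)h_i(\Pi_{i,k}x(y))+\frac\beta2(\|y\|-R)_+^2.$$

This function depends on $U$ only through its restriction to $X_{i,k}$. By Lemma 2 and (11), no blind point is $\varepsilon$-stationary.

*Step 6: coupling.* Draw $U$ uniformly, independently of the random seed of the method. In an *ideal run*, answer the queries of hub $i$ in stage $k$ with $f_{i,k}$. If the method is undefined on some sequence of answers, extend it arbitrarily. By (5) and induction on $k$, everything hub $i$ computes through stage $k$ is a function of the seed and of $U|_{X_{i,k}}$.

Fix a query or output $y$ of hub $i$ in stage $k$, and condition on these data. For a unit vector $\xi\perp X_{i,k}$, the vector $U\xi$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. A uniform unit vector $u\in\mathbb R^m$ satisfies $\mathbb P(|u_1|>t)\le2e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). Applying this to an orthonormal basis of the complement of $X_{i,k}$ gives

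$$\mathbb P\big(y\text{ is not blind for }(i,k)\big)\le2d_0\exp\Big(-\frac{(d-d_0)\tau^2}{2d_0}\Big).$$

There are at most $n((K+1)Q+1)$ queries and outputs. For a suitable $d_1$ and $d\ge d_1\log(2Q)$, all of them are blind with probability at least $\frac34$. On this event the real run equals the ideal run, by induction over the queries, and no output is $\varepsilon$-stationary. By averaging, some fixed $U$ has this property with probability at least $\frac34$ over the seed. □

## C PROOFS FOR THE UPPER BOUNDS

If $f(x)\le f(0)$, then $\frac1n\sum_iL_i(x)\le M$. Averaging Assumption 1 and integrating along a segment gives, as in Anonymous (2027),

$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac M2\|z\|^2\qquad\text{for }\|z\|\le1/\sqrt{H_1}.\tag{12}$$

Since $N\ge1$, we have $H_1\varepsilon^2\le H_1F_0M\le M^2$. So (12) covers all steps of length at most $\varepsilon/M$.

### C.1 Proof of Theorem 2

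*Step 1: inexact descent.* Suppose a hub can compute $g(x)$ with $\|g(x)-\nabla f(x)\|\le\rho\|\nabla f(x)\|$, where $\rho<1$. If $\|g\|\le(1-\rho)\varepsilon$, then $x$ is $\varepsilon$-stationary and the hub stops. Otherwise, $\langle\nabla f,g\rangle\ge(1-\rho)\|\nabla f\|^2$ and $\|g\|\le2\|\nabla f\|$ give

$$\Big\langle\nabla f,\frac g{\|g\|}\Big\rangle\ge\frac{1-\rho}4\|g\|\ge\varepsilon':=\frac{(1-\rho)^2\varepsilon}4.$$

By (12), a step of length $\varepsilon'/M$ along $-g$ decreases $f$ by at least $\varepsilon'^2/(2M)$. The hub therefore stops after at most $32N/(1-\rho)^4$ steps.

*Step 2: subsets.* Let $S$ be a set of $k<n$ hubs, and let $b$ be the mean over $S$ of $\nabla f_i-\nabla f$. The mean over the other hubs is $-kb/(n-k)$. Jensen's inequality gives

$$\frac{kn}{n-k}\|b\|^2\le\sum_i\|\nabla f_i-\nabla f\|^2\le n\nu^2\|\nabla f\|^2.$$

The average gradient of $S$ thus has relative error $\rho\le\nu\sqrt{(n-k)/k}$. This also holds for $k=n$.

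*Step 3: conclusion.* For (a), use a single hub, with $\rho=\nu_h$ or $\rho=\nu\sqrt{n-1}$. For (b), use a ball of radius $r=r_G(4\nu^2n)$ with more than $4\nu^2n$ hubs. Then $\rho\le\frac12$, and the center evaluates $g$ in $2r$ rounds. □

### C.2 Proof of Theorem 3

*Idea.* Clipping bounds the influence of a hub with a large modulus. We can therefore ignore a small constant fraction of the hubs, and constant consensus accuracy suffices.

*Notation.* Let $\eta=\gamma\varepsilon/M$. At a given step, let $\bar x$ be the mean iterate and $g=\nabla f(\bar x)$. Assume $\|g\|>\varepsilon$ and, inductively, $f(\bar x)\le f(0)$. Put

$$u_i=\frac{\mathrm{clip}_\varepsilon(\nabla f_i(x_i))}\varepsilon,\qquad\hat g=\frac g{\|g\|},\qquad e_i=\frac{\|x_i-\bar x\|}\eta,\qquad\nu_i=\frac{\|\nabla f_i(\bar x)-g\|}{\|g\|}.$$

Let $E$ be the root mean square of the $e_i$. The filter preserves $\bar x$ and multiplies $E$ by at most $\theta$.

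*Step 1: one hub.* For any vector $v$, the number $m=\max\{\varepsilon,\|v\|\}$ satisfies $|m-\|g\||\le\|v-g\|$. Hence

$$\Big\|\frac vm-\hat g\Big\|\le\frac{\|v-g\|}{\|g\|}+\frac{\|v\|}m\cdot\frac{|m-\|g\||}{\|g\|}\le\frac{2\|v-g\|}{\|g\|}.$$

If $\eta e_i\le1/\sqrt{H_1}$, Assumption 1 at the base point $\bar x$ gives

$$\|u_i-\hat g\|\le2\nu_i+2\gamma\,\frac{L_i(\bar x)}M\,e_i.\tag{13}$$

In all cases $\|u_i-\hat g\|\le2$.

*Step 2: alignment in case (a).* Since $\|u_i\|\le1$, one iteration maps $E$ to at most $\theta(E+1)$. Hence $E\le\frac1{15}$ throughout. At most a fraction $\frac1{225}$ of the hubs have $e_i>1$, and at most a fraction $\frac1{32}$ have $L_i(\bar x)>32M$. Applying (13) to the other hubs gives

$$\frac1n\sum_i\|u_i-\hat g\|\le\frac25+64\gamma+2\Big(\frac1{225}+\frac1{32}\Big)<\frac12.$$

*Step 3: alignment in case (b).* Here $L_i=M$, and (13) holds for all hubs. The root mean square of $\|u_i-\hat g\|$ is at most $2\nu+E$. A local step increases $E$ by at most this amount, so it at most doubles $2\nu+E$.

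Suppose $E\le\theta$ at the start of a period, as it is initially. Then $2\nu+E\le3\theta\,2^s\le\frac38$ throughout the period, and the filter restores $E\le\theta$. So again $\frac1n\sum_i\|u_i-\hat g\|\le\frac12$.

*Step 4: descent.* The mean moves by $-\eta\bar u$, where $\bar u=\frac1n\sum_iu_i$ satisfies $\|\bar u\|\le1$ and $\|\bar u-\hat g\|\le\frac12$. By (12), $f(\bar x)$ decreases by at least

$$\frac{\eta\varepsilon}2-\frac{M\eta^2}2\ge\frac{\gamma\varepsilon^2}{4M}.$$

A stationary mean iterate therefore occurs within $4N/\gamma$ steps, which use at most $4rN/(\gamma s)$ rounds. To identify it, the designated hub collects all iterates, broadcasts their means, and collects the gradients at these means. □

*Remark 1* (clipping at the clients). Let $f_i=\frac1m\sum_jf_{ij}$, and impose Assumptions 1 and 2 on the $nm$ client functions. Let $u_i$ be the average of $\mathrm{clip}_\varepsilon(\nabla f_{ij}(x_i))/\varepsilon$ over $j$. Averaging Step 1 over $j$ gives (13), with $\nu_i$ and $L_i$ replaced by their client averages. The guarantee on the mean iterates follows as before. Averaged client dissimilarity $\nu_c$ and averaged hub heterogeneity $\nu_h$ give Assumption 2 for the clients with $1+\nu^2=(1+\nu_c^2)(1+\nu_h^2)$. For $\nu_c=\frac16$ and $\nu_h=\frac1{10}$, this yields $\nu<\frac15$.

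## D PROOFS OF THE COROLLARIES

Corollary 1 follows from Theorem 1, Proposition 1(i)–(ii) and Theorem 2(b). For Corollary 2, write $q=c\nu^2n$ as in Theorem 1. Every rate in Table 1 is at least $c/\log(1/\nu)$, so the condition on $N$ absorbs the term $3\operatorname{diam}G$ of Theorem 3.

*Tori.* Let the side length be $m$, and let $1\le s\le m$ be an integer. On each cycle choose points with consecutive gaps between $s$ and $2s$, and let $\mathcal N$ be their product. Every hub is within distance $r=Ds$ of $\mathcal N$. A ball of radius $jr$ contains at most $(2jD+1)^D$ points of $\mathcal N$ and at most $s^D(2jD+1)^D$ hubs. Proposition 1(iv) with $A=(2D+1)^D$ gives $\kappa_G(16A^4s^D)\ge Ds/(4\log(2A))$. Choosing $s=\lfloor(q/(16A^4))^{1/D}\rfloor$ proves the lower bound. A cube of side $\lfloor(4\nu^2n)^{1/D}\rfloor+1$ contains more than $4\nu^2n$ hubs, so Theorem 2(b) gives the upper bound.

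*Subdivided expanders.* Let $\mathcal N$ be the set of original vertices, and let $b(i)$ be one nearest to hub $i$. Each original vertex equals $b(i)$ for at most $3r$ hubs. As $i$ ranges over a ball of radius $jr$, the vertex $b(i)$ stays in a ball of radius $j+1$ of the original graph. Such a ball has at most $12^j$ vertices. Proposition 1(iv) gives $\kappa_G(Cr)\ge cr$, and hence $\mathsf K\ge crN$.

Next we compute the gap. For $x\in\mathbb R^n$, put $\mathcal E=x^\top L_Gx$, and let $\bar x$ be the mean of $x$ over $\mathcal N$. Cauchy–Schwarz along the paths gives $\sum_i(x_i-x_{b(i)})^2\le r^2\mathcal E$. It also bounds the energy of $x|_{\mathcal N}$ in the original graph by $r\mathcal E$. The gap of the original graph then yields

$$\sum_i(x_i-\bar x)^2\le2r^2\mathcal E+6r\sum_{\ell\in\mathcal N}(x_\ell-\bar x)^2\le Cr^2\mathcal E.$$

Since $W$ is positive semidefinite, $1-\lambda\ge c/r^2$. The reverse bound $1-\lambda\le C/r^2$ is trivial for $r=1$. For $r\ge2$, a tent function of slope one on a single path has energy at most $r$ and centered squared norm at least $cr^3$, which proves it. Theorem 3(a) with the Chebyshev filter gives $\mathsf K\le CrN$.

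*Hypercubes.* Let $n=2^D$. The hypotheses give $q\ge\sqrt n$, so Proposition 1(v) proves the lower bound. For the upper bound we use the following consequence of Buhrman et al. (1999). For $2^{-D}\le\theta\le\frac13$, there is a real polynomial $p$ of degree $O(\sqrt{D\log(1/\theta)})$ with $p(0)=1$ and $|p(k)|\le\theta$ for $k=1,\dots,D$. The eigenvalues of $L_G/2$ are $0,1,\dots,D$, so $p(L_G/2)$ is a $(\deg p,\theta)$-filter. Apply Theorem 3(b) with $\theta=\nu$.

*Complete graphs.* Proposition 1(iii) gives the lower bound. Exact averaging is a $(1,\nu)$-filter, so Theorem 3(b) gives the upper bound. □
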